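# ON UNBIASED ERRORS THAT DIVERT A RANDOM SEARCH TO AN ARBITRARY POINT

Claude

*Autonomous unpublished manuscript*

In the random search of Ermakov and Zhiglyavskii [1], trial points are resampled in proportion to noisy measurements of the function being maximized and are then displaced by small random steps. The errors have zero mean, but their law may depend on the point. They drop out of the recursion describing an infinite sample, so one expects them to be harmless when the sample size tends to infinity during the search.

This paper tests that expectation for power-law steps and slowly growing samples on a torus. The answer depends on how regularly the law of the error varies with the point, and the dividing line is the Hölder exponent 1/2. Below it, arbitrarily small errors can make the search converge to any prescribed point, for instance to the global *minimum*. Above it, if the critical points are nondegenerate, the search spends almost all its time near local maxima.

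Let $X=\mathbb R^n/\mathbb Z^n$ with its flat metric $\rho$, let $f>0$ be a smooth (that is, $C^\infty$) function on $X$, and put $\psi=\log f$. A measurement at $x$ returns $\eta(x)=f(x)+\xi(x)$. Throughout, the following conditions are in force:

a) $\xi(x)=f(x)\,\sigma(x)\cdot\zeta$, where $\sigma:X\to\mathbb R^k$ is continuous and $\zeta$ is a bounded random vector with zero mean and unit covariance matrix, drawn independently for each measurement;

b) $\sigma$ takes values in a compact convex set $\Theta$ such that $1+\vartheta\cdot\zeta\ge c_1>0$ for all $\vartheta\in\Theta$;

c) $P_0$ is a distribution charging every ball; $\varphi$ is a smooth radial density on $\mathbb R^n$ with bounded support, unit covariance matrix and $\varphi(0)>0$; and $\beta_s=(s+1)^{-\gamma}$, where $0<\gamma<1/2$;

d) the integers $N_s\ge 2$ are nondecreasing, $N_s\to\infty$, and $N_s\le s^{\varepsilon}$ for large $s$, where $\varepsilon>0$ will be taken small.

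Conditions a) and b) are special cases of the conditions so labelled in [1]. The procedure is Algorithm 1 of [1], with the transition probabilities (8) of that paper carried over to the torus.

**Algorithm 1.**

1. *Draw $x_1^{(0)},\dots,x_{N_0}^{(0)}$ independently from $P_0$, and put $s=0$.*
2. *Measure $\eta$ at the points $x_i^{(s)}$, which form generation $s$, and put $p_i=\eta(x_i^{(s)})/\sum_j\eta(x_j^{(s)})$.*
3. *Obtain each of the $N_{s+1}$ points of the next generation independently: choose the parent $x_i^{(s)}$ with probability $p_i$ and add $\beta_s\omega$, where $\omega$ has density $\varphi$.*
4. *Increase $s$ by one and return to step 2.*

We say that the search *converges to* $z$ if $\max_i\rho(x_i^{(s)},z)\to0$. It *concentrates on* a set $Z$ if, for each neighborhood of $Z$, the proportion of the first $t$ generations contained in that neighborhood tends to 1 as $t\to\infty$.

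Theorem 1 constructs, for any $z\in X$ and $\alpha<1/2$, an arbitrarily small $\alpha$-Hölder function $\sigma$ for which the search converges to $z$, whatever $f$ may be. This happens with probability 1 if $N_s=o(\log s)$, and with positive probability if $\varepsilon$ in d) is small. Theorem 2 shows that the exponent cannot be raised past 1/2. If $\alpha>1/2$, $\varepsilon$ is small and the critical points of $f$ are nondegenerate, then the search concentrates on the local maxima. For $n=1$ and $N_s=o(\log s)$, Theorem 3 determines which of them it prefers.

The reason is that a generation forms a small cluster which moves like a diffusion. The errors contribute to its drift through a vector field on $\Theta$ whose curl is in general nonzero, owing to an interaction of variance and skewness. Each loop described by $\sigma$ therefore gives a push proportional to its area, and a curve of Hölder exponent less than 1/2 can sweep out infinite area.

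The convergence theory in [1], [2], and the later results [3], [4] for vanishing steps, rest on the infinite-sample limit. Time-uniform comparisons with that limit [5] need stability bounds that deteriorate as the steps shrink. Finite samples on a finite space, with exact measurements, are treated in [6]. We do not use the summable steps of [1, Corollary 4], since with them the maximum point may be out of reach of all $N_0$ initial points, in which case that corollary fails.

The closest work known to us is in population genetics. Gillespie [7] found selection of order $1/N$ against variance in offspring number. This corresponds to the first term of $A_N$ in (2) below, which is the gradient of a bounded function and cannot produce the effect studied here. A diffusion for a finite population with rare small mutations was derived in [8], and population size appears as an inverse temperature in [9]. We also borrow the role of area and of the exponent 1/2 from [10], [11], the method of perturbed test functions from [12], and Zvonkin's change of variables in the form used in [13].

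Below, $S$ is a large power of 2, and $C,c$ are positive constants independent of $S$ and of the sample size. For $0<\nu\le1$, $\|\cdot\|_\nu$ is the Hölder norm, and $\|u\|_{1+\nu}=\|u\|_\infty+\|\nabla u\|_\nu$. Functions on $X$ are regarded as periodic functions on $\mathbb R^n$. We write $y_s=x_1^{(s)}$, and $\mathcal F_s$ for the history up to the formation of generation $s$.

Four lemmas are needed.

**Lemma 1.** *Let $8\varepsilon<\gamma$ and $L=\lceil S^{7\varepsilon}\rceil$. For large $S$ and $S/2\le s\le4S$, with conditional probability at least $1-\exp(-S^\varepsilon)$ given $\mathcal F_s$, all of generation $s+L$ descends from one point of generation $s$.*

PROOF. Let $H$ be the sum of the measurements in a generation of size $N$, and let $\bar H=\sum_jf(x_j)$. The identity $1/H=1/\bar H-(H-\bar H)/\bar H^2+(H-\bar H)^2/(H\bar H^2)$ gives
$$\mathbf Ep_i=f(x_i)/\bar H+O(N^{-2}).$$

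Consider $N^4$ consecutive iterations with constant sample size $N$. Follow the family descended from the point with the largest value of $f$ at the start. Each line of descent moves by at most $CN^4\beta_S\le C/N$. Hence $\mathbf Ep_i-\mathbf Ep_j\ge-CN^{-2}$ whenever $i$ is in the family and $j$ is not.

Let $v$ be the fraction of the generation in the family, $v'$ its next value, and $\pi$ the sum of the $p_i$ over the family. Then $\pi-v=N^{-1}\sum(p_i-p_j)$, summed over the pairs just described. Thus $\mathbf E\pi\ge v-Cv(1-v)/N$. Also $\pi(1-\pi)\ge cv(1-v)$ by a) and b). For $0<\Lambda\le N$,
$$\mathbf E(e^{\Lambda v'}\mid\pi)=\bigl(1+\pi(e^{\Lambda/N}-1)\bigr)^N\ge\exp\Bigl(\Lambda\pi+\frac{\Lambda^2\pi(1-\pi)}{6N}\Bigr).$$
For a large fixed $\Lambda$, Jensen's inequality now gives $\mathbf Ee^{\Lambda v'}\ge e^{\Lambda v}+1/(2N^2)$ whenever $0<v<1$.

By optional stopping, the probability that $v$ has not reached $\{0,1\}$ after $N^4$ iterations is at most $CN^{-2}$. The bounded submartingale $e^{\Lambda v}-1$ starts above $\Lambda/N$, so $v$ reaches 1 in this time with probability at least $c/N$.

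Finally, put $\bar N=\lceil(5S)^\varepsilon\rceil$ and cut $[s,s+L]$ into segments of length $\bar N^4$. The sample size is constant on all but at most $\bar N$ of them. There are thus at least $cS^{3\varepsilon}$ trials, each successful with conditional probability at least $c/\bar N$. ∎

For $\vartheta\in\Theta$ let $\eta_i=1+\vartheta\cdot\zeta_i$, where the $\zeta_i$ are independent copies of $\zeta$. Put $H=\eta_1+\dots+\eta_N$ and $m_j(\vartheta)=\mathbf E\eta_1^j$, and define
$$q_N(\vartheta)=N\,\mathbf E\frac{\eta_1^2}{H^2},\qquad a_N(\vartheta)=\frac{1-q_N}{q_N},\qquad A_N(\vartheta)=\frac{N(N-1)}{q_N}\,\mathbf E\frac{\eta_2\zeta_1}{H^2}.\tag{1}$$
Note that $1/N\le q_N<1$ and $m_2=1+|\vartheta|^2$.

**Lemma 2.** *Uniformly on $\Theta$, and together with derivatives of any fixed order,*
$$a_N=\frac N{m_2}+O(1),\qquad A_N=-\nabla\log m_2+\frac{m_2}{N}\,\nabla\frac{m_3}{m_2^2}+O(N^{-2}).\tag{2}$$

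PROOF. The variable $Y=(\eta_2+\dots+\eta_N)/N$ is independent of $\zeta_1$ and is bounded away from 0 and $\infty$. It equals $1-1/N+\vartheta\cdot\bar\zeta$, where $\bar\zeta$ is bounded and centered and $\mathbf E|\bar\zeta|^2=O(1/N)$. Therefore $r_j=\mathbf EY^{-j}=1+O(1/N)$, together with derivatives.

Expand $(Y+\eta_1/N)^{-2}$ in powers of $\eta_1/N$. Since $\mathbf E\zeta_1=0$ and $\nabla m_j=j\,\mathbf E\eta_1^{j-1}\zeta_1$, we get
$$Nq_N=r_2m_2-\frac{2r_3m_3}{N}+O(N^{-2}),$$
$$Nq_NA_N=N\,\mathbf E\frac{Y\zeta_1}{(Y+\eta_1/N)^2}=-r_2\nabla m_2+\frac{r_3\nabla m_3}{N}+O(N^{-2}).$$
The derivatives of the remainders obey the same bounds. Division gives (2). ∎

The next lemma is a known form of Young's inequality [10]. We include its short proof.

**Lemma 3.** *Let $1/2<\nu\le1$, let $K$ be a Schwartz function, and let $K_\lambda=\lambda^{-n}K(\cdot/\lambda)$, $0<\lambda\le1$. For smooth $g,h$ on $X$ and any first partial derivative $\partial$,*
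$$|K_\lambda*\partial h|\le C\|h\|_\nu\lambda^{\nu-1},\qquad |K_\lambda*(g\,\partial h)-g\,(K_\lambda*\partial h)|\le C\|g\|_\nu\|h\|_\nu\lambda^{2\nu-1}.$$

PROOF. The first bound follows by integration by parts. To prove the second at a point $x$, we may assume that $g(x)=0$ and that both norms are at most 1. Let $g_j,h_j$ be mollifications at scale $\lambda_j=2^{-j}\lambda$. Then $|g_j(x')|\le C(|x'-x|+\lambda)^\nu$, and
$$g\,\partial h=g_0\,\partial h_0+\sum_{j\ge0}\bigl[(g_{j+1}-g_j)\,\partial h_{j+1}+g_j\,\partial(h_{j+1}-h_j)\bigr].$$
The first term contributes $O(\lambda^{2\nu-1})$. After integrating its second summand by parts, the $j$th bracket contributes $O(\lambda_j^{2\nu-1}+\lambda^{\nu-1}\lambda_j^\nu)$. These bounds sum to $O(\lambda^{2\nu-1})$. ∎

For a smooth function $\tilde\sigma:X\to\Theta$, which will approximate $\sigma$, define
$$\mathcal L_Nu=\tfrac12\Delta u+\bigl(a_N(\tilde\sigma)\nabla\psi+c_N\bigr)\cdot\nabla u,\qquad c_N=\sum_{l=1}^kA_{N,l}(\tilde\sigma)\nabla\tilde\sigma_l.\tag{3}$$

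**Lemma 4.** *For $1/2<\nu\le1$ there is a $\kappa=\kappa(\nu,\gamma)$, with $0<30\kappa<\min(\gamma,1-2\gamma)$, such that the following holds when $\varepsilon<\kappa$ and $S$ is large. Let $\tilde\sigma$ and $u_N$, $N_S\le N\le N_{4S}$, be nonrandom smooth functions satisfying*
$$\|\tilde\sigma\|_\nu+\|u_N\|_{1+\nu}+\|\mathcal L_Nu_N\|_\nu\le S^\kappa,\qquad\|\nabla u_N\|_\infty\le S^\varepsilon.\tag{4}$$
*Then, outside an event of probability at most $1/S$, generations $S,\dots,4S$ have diameter at most $d=S^{8\varepsilon}\beta_S$, and*
$$\Bigl|u_N(y_t)-u_N(y_s)-\sum_{r=s}^{t-1}\beta_r^2\,\mathcal L_Nu_N(y_r)\Bigr|\le S^{-\kappa}T+S^{10\varepsilon}\sqrt T,\qquad T=\sum_{r=s}^{t-1}\beta_r^2,\tag{5}$$
*for all $S\le s<t\le4S$ such that $N_s=N_t=N$ and $|\sigma-\tilde\sigma|\le\beta_S^2$ at all points of generations $s,\dots,t-1$.*

*The bound $1/S$ also holds conditionally on $\mathcal F_{S/2}$. It holds conditionally on $\mathcal F_S$ if generation $S$ has diameter at most $\beta_S$.*

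PROOF. We write $\tilde O(\cdot)$ for a bound up to a factor $CS^{C_0\kappa}$, where $C_0$ is absolute. Fixed powers of $N$ and of the norms in (4) are absorbed in this factor.

Consider one iteration $r$ with $N_r=N_{r+1}=N$. Suppose that its generation $x_1,\dots,x_N$ has diameter at most $d$, and that $|\sigma-\tilde\sigma|\le\beta_S^2$ at its points. Write $\beta=\beta_r$, $u=u_N$ and $y=x_1$. Expectations are conditional on $\mathcal F_r$, and primes refer to the next generation. Put
$$\mu(h)=\frac1N\sum_ih(x_i),\qquad B(h)=\frac1{2N(N-1)}\sum_{i,j}(x_i-x_j)\bigl(h(x_i)-h(x_j)\bigr),$$
$$q=q_N(\tilde\sigma(y)),\qquad h_y(x)=a_N(\tilde\sigma(y))\,\psi(x)+A_N(\tilde\sigma(y))\cdot\tilde\sigma(x).$$

The moments of the $p_i$ are smooth functions of the pairs $(\psi(x_j),\sigma(x_j))$, which lie within $\tilde O(d^\nu)$ of $(\psi(y),\tilde\sigma(y))$. When all pairs take this common value, (1) shows that the gradient of $\mathbf Ep_i$ in the $j$th pair, $j\ne i$, is $-q\,(a_N,A_N)/(N(N-1))$. The gradient in the $i$th pair is determined by $\sum p_j=1$. Since $\beta_S^2\le d^{2\nu}$, Taylor's formula gives
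$$\mathbf Ep_i=\frac1N+\frac{q\,(h_y(x_i)-\mu(h_y))}{N-1}+\tilde O(d^{2\nu}),\qquad\mathbf Ep_ip_j=\frac{1-q}{N(N-1)}+\tilde O(d^\nu)\quad(i\ne j).\tag{6}$$

Because $\varphi$ is radial with unit covariance, $\omega\varphi(\omega)=-\nabla\varphi_1(\omega)$ for a smooth radial probability density $\varphi_1$ with bounded support. Let $Q$ and $Q_1$ be convolution with $\varphi$ and $\varphi_1$ at scale $\beta$. Then
$$\mathbf E[\beta\omega\,h(x+\beta\omega)]=\beta^2Q_1\nabla h(x)=O(\|h\|_\nu\beta^{1+\nu}).$$
For functions with $\|v\|_{1+\nu}+\|h\|_\nu=\tilde O(1)$, it follows from (6) that
$$\mathbf E\mu'(v)=\mu(Qv)+q\,\nabla v(y)\cdot B(h_y)+\tilde O(d^{1+2\nu}),\tag{7}$$
$$\mathbf EB'(h)=(1-q)B(Qh)+\beta^2\mu(Q_1\nabla h)+\tilde O(d^{1+2\nu}).\tag{8}$$
For (7), write $\mathbf E\mu'(v)-\mu(Qv)=\sum_i(\mathbf Ep_i-1/N)(Qv(x_i)-Qv(y))$. The last factor is $\nabla v(y)\cdot(x_i-y)+\tilde O(d^{1+\nu})$. For (8), note that if $x_1',x_2'$ have parents $x_i,x_j$, then the mean of $(x_1'-x_2')(h(x_1')-h(x_2'))$ is
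$$(x_i-x_j)(Qh(x_i)-Qh(x_j))+\beta^2Q_1\nabla h(x_i)+\beta^2Q_1\nabla h(x_j).$$

We need two more convolution operators. The first is $\Pi_q=q\sum_{j\ge0}(1-q)^jQ^j$. It is a probability kernel with mean distance of displacement at most $CN\beta$, and $(1-q)Q\Pi_q=\Pi_q-qI$.

To define the second, observe that the Fourier transform $\hat\varphi(\lambda)=1-|\lambda|^2/2+\cdots$ is an entire function of $|\lambda|^2$ and is less than 1 for real $\lambda\ne0$. Hence $|\lambda|^2\hat\varphi_1(\lambda)/(2-2\hat\varphi(\lambda))$ is the Fourier transform of an even Schwartz function with integral 1. Convolution $M$ with this function at scale $\beta$ satisfies $(Q-I)M=\frac12\beta^2Q_1\Delta$. The kernels of $Q^jM$ are even and have integral 1, so
$$|Q^jMu-u|\le C(j+1)^2\beta^{1+\nu}\|u\|_{1+\nu},\qquad\nabla\Pi_qMu=\nabla u+\tilde O(d^\nu).\tag{9}$$

The test function is
$$G_r=\mu(\Pi_qMu)+\nabla u(y)\cdot B(\Pi_qh_y)=\mu(u)+\tilde O(d^{1+\nu}).$$
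First keep $y$ and $\beta$ fixed, and apply (7) to $v=\Pi_qMu$ and (8) to $h=\Pi_qh_y$. The two terms $\pm q\nabla u(y)\cdot B(h_y)$ cancel, and the mean increment is
$$\beta^2\mu\Bigl(\Pi_qQ_1\bigl[\tfrac12\Delta u+\nabla u(y)\cdot\nabla h_y\bigr]\Bigr)+\tilde O(d^{1+2\nu}).\tag{10}$$

The first-order part of $\mathcal L_Nu$ is a finite sum of products $g\,\partial h$ with $\|g\|_\nu+\|h\|_\nu=\tilde O(1)$. The function $\nabla u(y)\cdot\nabla h_y$ is the same sum with each $g$ replaced by $g(y)$. By Lemma 3,
$$|Q_1(g\,\partial h)(x)-g(y)Q_1\partial h(x)|=\tilde O\bigl(\beta^{2\nu-1}+\beta^{\nu-1}|x-y|^\nu\bigr).$$
So the square bracket in (10) may be replaced by $\mathcal L_Nu$ without changing the order of the remainder. By (4), it may then be replaced by the constant $\mathcal L_Nu(y)$.

Next replace $y$ by $y_{r+1}$. This changes $q$, $\nabla u(y)$ and the coefficients of $h_y$ by $\tilde O(d^\nu)$. By (9) and the bound $B'(Q^jh)=O(\|h\|_\nu d^{1+\nu})$, the test function changes by $\tilde O(d^{1+2\nu})$. Finally, $|\beta_{r+1}-\beta|\le\beta^3$, so replacing $\beta$ by $\beta_{r+1}$ changes it by $\tilde O(\beta^3+d\beta^{3\nu})$. Altogether,
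$$\mathbf EG_{r+1}-G_r=\beta_r^2\,\mathcal L_Nu(y_r)+\tilde O(d^{1+2\nu}).$$
Since $2\nu>1$, we can choose $\kappa$ so small that this remainder is at most $S^{-\kappa}\beta_r^2$ and that the terms $\tilde O(d^{1+\nu})$ are at most $d$. Then both $G_r$ and $G_{r+1}$ differ from $u(y_r)$ and from $u(y_{r+1})$ by at most $CS^{9\varepsilon}\beta_S$.

Take the martingale differences $G_{r+1}-\mathbf E(G_{r+1}\mid\mathcal F_r)$ at the iterations satisfying our suppositions, and zero at the others. Apply Azuma's inequality and a union bound over $s,t$. Outside an event of probability $o(1/S)$, all their sums over $s\le r<t$ are at most $CS^{9\varepsilon}\beta_S\sqrt{t-s}\,\log S$ in absolute value.

By Lemma 1, outside another event of probability $o(1/S)$, all the diameters are at most $CL\beta_S\le d$. If generation $S$ has diameter at most $\beta_S$, this bound is automatic for the next $L$ generations, and no time before $S$ is involved. Since $T\ge c\beta_S^2(t-s)$, summation gives (5), together with the conditional statements. ∎

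For a function $F_N(x)$, write
$$\langle F_N\rangle_S=\sum_{S\le r<2S}\beta_r^2F_{N_r}(y_r)\Big/\sum_{S\le r<2S}\beta_r^2.$$

**Corollary 1.** *Suppose that for every large $S$ the hypotheses of Lemma 4 hold and $|\sigma-\tilde\sigma|\le\beta_S^2$ on all of $X$. Then, with probability 1, the diameters of the generations tend to zero and $\langle\mathcal L_Nu_N\rangle_S\to0$.*

PROOF. By the Borel–Cantelli lemma, the conclusions of Lemma 4 hold for all large $S$. Sum (5) over the at most $(2S)^\varepsilon$ intervals of constant sample size in $[S,2S]$, and add the iterations at which the size changes. If $T$ now denotes the denominator of the average, its numerator is at most $S^{-\kappa}T+CS^\varepsilon(S^\kappa+S^{10\varepsilon}\sqrt T)$ in absolute value. This is $o(T)$, since $T\ge cS^{30\kappa}$. ∎

We can now construct the errors that divert the search.

**Theorem 1.** *Let $z\in X$, $0<\alpha<1/2$ and $0<\delta<1$. There exist $\zeta$ and $\sigma$ satisfying* a) *and* b)*, with $\sigma$ $\alpha$-Hölder on $X$, smooth off $z$, and $|\sigma\cdot\zeta|\le\delta$, and there exists $\varepsilon_0(\alpha,\gamma)>0$, such that for every smooth $f>0$, under* c) *and* d)*:*

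(i) *if $\varepsilon\le\varepsilon_0$, the search converges to $z$ with positive probability;*

(ii) *if $N_s=o(\log s)$, the search converges to $z$ with probability 1.*

PROOF. Take $k=2$, and let $\zeta$ have independent components. The first equals $1/2$ or $-2$ with probabilities $4/5$ and $1/5$. The second equals $\pm1$ with equal probabilities. Then $m_3=1+3|\vartheta|^2-\frac32\vartheta_1^3$.

Let $\Theta$ be the disc of radius $w_0=\delta/9$ centered at $\vartheta^0=(2w_0,2w_0)$. On it $|\vartheta\cdot\zeta|\le\delta$. By (2), for large $N$,
$$\operatorname{curl}A_N=\frac{9\vartheta_1^2\vartheta_2}{Nm_2^2}+O(N^{-2})\ge\frac cN.$$

Let $E_N(\vartheta)$ be the integral of $A_N$ along the segment from $\vartheta^0$ to $\vartheta$, minus $C'/N$. By (2), these integrals for $N$ and $N+1$ differ by $O(N^{-2})$. For a large constant $C'$, the functions $E_N$ are therefore uniformly bounded and nondecreasing in $N$. In polar coordinates $(w,\theta)$ about $\vartheta^0$,
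$$A_N\cdot d\vartheta=dE_N+J_N\,d\theta,\qquad J_N=\int_0^w\operatorname{curl}A_N(w',\theta)\,w'\,dw'\ge\frac{cw^2}{N}.\tag{11}$$

From now on $\rho=\rho(x,z)$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1/5]$ and to 0 on $[1/4,\infty)$. Choose $b\ge1$ with $b/(2b+3)\ge\alpha$. Put $\sigma(z)=\vartheta^0$ and, elsewhere,
$$\sigma=\vartheta^0+w(\rho)\bigl(\cos\theta(\rho),\sin\theta(\rho)\bigr),\qquad w(\rho)=w_0\chi(\rho)\rho^b,\quad\theta(\rho)=\rho^{-2b-2}.$$
We also regard $\sigma$ as a function of $\rho$. For $\rho\le1/2$, its increment over $[\rho-h,\rho]$ is at most $C\rho^b$, and is at most $Ch\rho^{-b-3}$ when $h\le\rho^{2b+3}$. Hence it is always at most $Ch^{b/(2b+3)}$, and $\sigma$ is $\alpha$-Hölder.

Put $R=R_S=S^{-12\varepsilon}$. Define $\tilde\sigma$ by multiplying $w(\rho)$ by $1-\chi(\rho/R)$. Then $\tilde\sigma$ is smooth and equals $\sigma$ for $\rho\ge R/4$. Suppose that $U'(\rho)=\pm\exp\{-2E_N(\sigma(\rho))-\lambda\rho\}$ for some $\lambda\ge0$. By (3) and (11), for $R\le\rho\le1/4$,
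$$\mathcal L_NU(\rho)=U'(\rho)\Bigl[-\frac\lambda2+\frac{n-1}{2\rho}-D_N(\rho)+O(N)\Bigr].\tag{12}$$
Here $D_N=-J_N\theta'$ is nonnegative, and $D_N\ge c/(N\rho^3)$ for $\rho\le1/5$. The term $O(N)$ is $a_N\nabla\psi\cdot\nabla\rho$, and it is the only term that depends on $f$.

We first show that the search stays near $z$ once it comes close. Take
$$u_N=\chi(\rho)\bigl(1-\chi(\rho/R)\bigr)\int_0^\rho e^{-2E_N(\sigma(t))}\,dt.$$
These functions are nonincreasing in $N$ and have uniformly bounded gradients. For some constant $c_0\in(0,1)$ they satisfy $c_0\rho\le u_N\le\rho/c_0$ when $R\le\rho\le1/5$. With $\nu=1$, the norms in (4) are at most a constant times a power of $N/R$ whose exponent depends only on $b$. So Lemma 4 applies if $\varepsilon_0$ is small. Let $\Omega_S$ be the event that its conclusions hold.

Put $\Lambda=3/c_0^2$ and $\rho_s=\rho(y_s,z)$. By (12), $\mathcal L_Nu_N\le-S^{34\varepsilon}$ for $R\le\rho\le\Lambda R$ and large $S$. On $\Omega_S$ we have $|\rho_{r+1}-\rho_r|\le2d$, and $S^\varepsilon d=o(R)$. In particular, $\tilde\sigma=\sigma$ on generation $r$ whenever $\rho_r\ge R$. Thus, if $N_s=N_t=N$ and $R\le\rho_r\le\Lambda R$ for $s\le r<t$, then (5) gives
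$$u_N(y_t)-u_N(y_s)\le-\tfrac12S^{34\varepsilon}T+S^{10\varepsilon}\sqrt T\le S^{-14\varepsilon}.\tag{13}$$

Suppose that $\Omega_S$ occurs and that
$$\rho_s\le2R_S\quad\text{for some }s\in[S,2S].\tag{14}$$
We claim that $\rho_t\le\Lambda R$ for $s\le t\le4S$. Otherwise, take the first $t$ violating this and the last $s'<t$ with $\rho_{s'}\le2R$. Then $R\le\rho_r\le\Lambda R$ for $s'\le r<t$. The interval $[s',t]$ consists of at most $(4S)^\varepsilon$ intervals of constant sample size, and (13) applies to each. At a change of size, $u_{N_r}(y_r)$ increases by at most $Cd$, by monotonicity in $N$. Consequently
$$c_0\Lambda R\le 2R/c_0+CS^\varepsilon(S^{-14\varepsilon}+d)=2R/c_0+o(R),$$
which contradicts the choice of $\Lambda$.

Further, $[2S,4S]$ contains an interval of constant sample size with $T\ge cS^{1-2\gamma-\varepsilon}\ge1$. Since $u_N$ is bounded, the first inequality in (13) shows that $\rho_r<R_S\le2R_{2S}$ somewhere on this interval. So (14) holds with $2S$ in place of $S$. By induction, for large $S$, (14) and the events $\Omega_S,\Omega_{2S},\Omega_{4S},\dots$ together imply convergence to $z$.

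By c), with positive probability all of generation $S$ lies within $\beta_S/2$ of $z$. Given this, (14) holds, and by Lemma 4 all the events $\Omega_{2^jS}$ occur with probability at least $1-2/S$. This proves (i).

Under the hypothesis of (ii), condition d) holds with $\varepsilon=\varepsilon_0$. By the Borel–Cantelli lemma, it remains to show that almost surely (14) holds for all large $S$. Let
$$U(\rho)=\int_\rho^\infty\exp\{-2E_N(\sigma(t))-\Lambda_1Nt\}\,dt.$$
Since $(n-1)/(2\rho)-D_N(\rho)\le C\sqrt N$, the bracket in (12) is at most $-N$ when the constant $\Lambda_1$ is large. To obtain a smooth function on the torus, put
$$\bar u_N(x)=\bigl(1-\chi(\rho/R)\bigr)\Bigl\{U(\rho)-U(0)+(1-\chi(\rho))\sum\nolimits'U(|x-z'|)\Bigr\},$$
where the sum is over $z'\in z+\mathbb Z^n$ with one nearest point to $x$ omitted.

For $\rho\ge1/4$ this is the full lattice sum minus a constant. There $c_N=0$, and each term satisfies $\mathcal L_NU\ge N|U'|$ by the same calculation. For $1/5\le\rho\le1/4$, the primed sum contributes $O(N^2e^{-3\Lambda_1N/4})$ to $\mathcal L_N\bar u_N$, while $U(\rho)$ contributes at least $cNe^{-\Lambda_1N/4}$. Therefore
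$$\mathcal L_N\bar u_N\ge e^{-CN}=S^{-o(1)}\qquad\text{for }\rho\ge R.$$

The functions $\bar u_N$ are uniformly bounded and satisfy (4), for the same reasons as $u_N$. So almost surely they satisfy (5) for all large $S$. Now $[S,2S]$ contains an interval of constant sample size with $T\ge cS^{29\varepsilon}$. If (14) failed, the increment of $\bar u_N(y_r)$ over this interval would be at least
$$(S^{-o(1)}-S^{-\kappa})T-S^{10\varepsilon}\sqrt T.$$
This tends to infinity with $S$, which contradicts boundedness. ∎

The next theorem shows that no such construction exists above the exponent 1/2.

**Theorem 2.** *Let* a)–d) *hold, and suppose that*

e) *$\sigma$ is $\alpha$-Hölder, where $1/2<\alpha\le1$;*

f) *all critical points of $f$ are nondegenerate.*

*There is an $\varepsilon_1(\alpha,\gamma)>0$ such that, if $\varepsilon\le\varepsilon_1$, then with probability 1 the search concentrates on the set of local maximum points of $f$. In particular, it cannot converge to any other point.*

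PROOF. Fix $\nu\in(1/2,\alpha)$ and take $\varepsilon_1<\kappa(\nu,\gamma)$. For each $S$, let $\tilde\sigma$ be a mollification of $\sigma$ with $|\tilde\sigma-\sigma|\le\beta_S^2$. By (2), $\|\tilde\sigma\|_\alpha+\|A_N(\tilde\sigma)\|_\alpha\le C$.

We remove the drift $c_N$ by a change of variables. Let $v:X\to\mathbb R^n$ be the smooth solution of
$$Nv-\tfrac12\Delta v=c_N+(c_N\cdot\nabla)v.\tag{15}$$
It exists by the maximum principle and the Fredholm alternative. Denoting the right side by $F$, we have $v=\int_0^\infty e^{-Nt}e^{t\Delta/2}F\,dt$.

The components of $F$ are sums of products $g\,\partial h$ with $\|g\|_\nu\le C(1+\|v\|_{1+\nu})$ and $\|h\|_\alpha\le C$. Apply Lemma 3 to the Gaussian kernel and its derivatives, using its first bound with exponent $\alpha$. For $t\le1$ and $j=0,1,2$, this gives
$$\|\nabla^je^{t\Delta/2}F\|_\infty\le C(1+\|v\|_{1+\nu})\,t^{(\alpha-1-j)/2}.$$
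For $t>1$ the bounds at $t=1$ remain valid. Interpolating between $j=1$ and $j=2$ and integrating, we get $\|v\|_{1+\nu}\le C(1+\|v\|_{1+\nu})N^{-(\alpha-\nu)/2}$. Hence, for large $N$,
$$\|v\|_{1+\nu}\le CN^{-(\alpha-\nu)/2},\qquad\|v\|_\infty\le CN^{-(1+\alpha)/2}=o(N^{-1/2}).\tag{16}$$

Let $g$ be a smooth function whose gradient vanishes at the critical points of $f$. By f), $|\nabla g|\le C|\nabla\psi|$. Put $u_N(x)=g(x+v(x))$, and let $\Gamma$ be the Jacobian matrix of $x+v(x)$. By (15),
$$\mathcal L_Nu_N=\tfrac12\operatorname{tr}\bigl[\Gamma^{\mathsf T}\nabla^2g(x+v)\,\Gamma\bigr]+\nabla g(x+v)\cdot\bigl(Nv+a_N\Gamma\nabla\psi\bigr).$$
Thus $\|u_N\|_{1+\nu}\le C$ and $\|\mathcal L_Nu_N\|_\nu\le CN$, so Corollary 1 applies. Moreover, by (16),
$$\mathcal L_Nu_N=\tfrac12\Delta g+a_N\nabla g\cdot\nabla\psi+o(1)\,(1+N|\nabla\psi|^2).$$

Since $cN\le a_N\le CN$, the choice $g=\psi$ shows that $\langle N|\nabla\psi|^2\rangle_S$ is almost surely bounded. Therefore, for each $g$ as above, almost surely
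$$\bigl\langle\tfrac12\Delta g+a_N\nabla g\cdot\nabla\psi\bigr\rangle_S\to0.\tag{17}$$
Countably many functions $g$ will suffice, and we fix an outcome for which (17) holds for all of them.

Let $X'$ be the set of noncritical points. Any sequence of values of $S$ has a subsequence along which $\langle h\rangle_S\to\int h\,d\pi$ for continuous $h$, and $\langle a_Nh\rangle_S\to\int h\,dm$ for continuous $h$ with compact support in $X'$. The bound on $\langle N|\nabla\psi|^2\rangle_S$ ensures that $m$ is a locally finite measure on $X'$, and that the probability measure $\pi$ is carried by the critical points.

We show that $m=0$. If $g$ is constant near each critical point, (17) gives $\int\nabla g\cdot\nabla\psi\,dm=0$. First take $g=\Phi(\psi)$, where $\Phi'\ge0$ vanishes near the critical values of $\psi$. It follows that $m$ is carried by the finitely many critical levels. For one such level $\{\psi=l\}$, take $g=(\psi-l)h$, where $h\ge0$ vanishes near the critical points and near the other critical levels. Then $\int h|\nabla\psi|^2dm=0$. Letting $\Phi'$ and $h$ run through exhausting sequences, we obtain $m=0$.

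Finally, let $z$ be a critical point that is not a local maximum. Let $x_+$ and $x_-$ be the projections of $x-z$ on the positive and negative eigenspaces of $\nabla^2\psi(z)$. Take $g=n|x_+|^2-|x_-|^2$ near $z$, and $g=0$ near the other critical points. Then $\Delta g(z)>0$, and $\nabla g\cdot\nabla\psi\ge0$ near every critical point. Since $m=0$, (17) yields $\Delta g(z)\,\pi(\{z\})\le0$.

Thus every limit $\pi$ is carried by the local maxima. The weights $\beta_r^2$ are comparable on $[S,2S]$ and the diameters tend to zero, so the theorem follows. ∎

On the circle, the preferred maxima can be found explicitly. Define
$$W(x)=\int_0^x\frac{2f'(t)\,dt}{f(t)(1+|\sigma(t)|^2)},\qquad V(x)=W(x)-\min_{x\le y\le x+1}W(y).$$
The function $V$ is periodic. Let $Z\subset X$ be the set where it is largest.

**Theorem 3.** *Let $n=1$, let* a)–e) *hold, and let $N_s=o(\log s)$. Then with probability 1 the search concentrates on $Z$.*

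PROOF. Take $\tilde\sigma$ as in the proof of Theorem 2, and write
$$\mathcal L_Nu=\tfrac12e^{-W_N}(e^{W_N}u')',\qquad W_N(x)=2\int_0^x(a_N\psi'+c_N)\,dt.$$
Young's inequality [10] gives $|\int_x^yg\,dh|\le C\|g\|_\alpha\|h\|_\alpha|y-x|^\alpha$ on bounded intervals when $\alpha>1/2$. Together with (2), it shows that $W_N=NW+O(1)$ and $\|W_N\|_\alpha\le CN$ on $[0,2]$.

The invariant distribution $\pi_N$ of $\mathcal L_N$ has density proportional to
$$p(x)=\int_x^{x+1}e^{W_N(x)-W_N(y)}\,dy,$$
because $p$ is periodic and $p'-W_N'p$ is constant. Since $W$ is Lipschitz, $cN^{-1}e^{NV}\le p\le Ce^{NV}$. Hence $\pi_N(h)\to0$ for every smooth $h$ vanishing near $Z$.

By the Fredholm alternative, the equation $\mathcal L_Nu_N=h-\pi_N(h)$ has a smooth periodic solution with $u_N(0)=0$. Integrating from a zero of $u_N'$ gives $\|u_N\|_{1+\alpha}\le e^{CN}=S^{o(1)}$. Corollary 1, with $\nu=\alpha$ and any small $\varepsilon$, now yields $\langle h\rangle_S\to0$ almost surely. A countable family of such functions $h\ge0$ completes the proof. ∎

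**Corollary 2.** *Let $n=1$ and $N_s=o(\log s)$, and let* c), d) *and* f) *hold. If the errors satisfy* a), b) *and* e) *and $|\sigma|$ is constant, then almost surely the search concentrates on the global maximum points of $f$. On the other hand, for every local maximum point $z$ there are errors satisfying* a) *and* b)*, with smooth $\sigma$, for which it almost surely concentrates on $\{z\}$.*

PROOF. In the first case $V$ is a positive multiple of $\log(f/\min f)$.

For the second assertion, we first check that $Z$ always consists of local maxima. Let $(x,y)$ maximize $W(x)-W(y)$ subject to $x\le y\le x+1$. Since $W'$ takes both signs and $W(x)-W(x+1)$ does not depend on $x$, neither $y=x$ nor $y=x+1$ is optimal. So $x$ is a local maximum of $W$, and hence of $f$.

Let $I$ be the arc through $z$ between the adjacent minima. Take $k=1$ and a two-valued $\zeta$ whose smaller value is $-1/(2\Lambda)$. Let $\sigma$ be smooth with $0\le\sigma\le\Lambda$, equal to 0 on a fixed neighborhood of $z$ and to $\Lambda$ off $I$. On $I$, the function $W$ rises by some $D_1\ge c$ and then falls by some $D_2\ge c$, with $c$ independent of $\Lambda$. Its variation off $I$ is $O(\Lambda^{-2})$. Thus $V(z)\ge D_2$, whereas $V\le\max(D_2-D_1,0)+O(\Lambda^{-2})$ at the other local maxima. For large $\Lambda$ we get $Z=\{z\}$. ∎

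The errors therefore act in two ways. Their variance serves as a position-dependent temperature, as in Landauer's effect [14], and can change the order of preference among the local maxima. Their roughness can override the function altogether. We have not settled the case $\alpha=1/2$, the largest growth rate of $N_s$ allowed in Theorem 1, or whether some errors give probability 1 in that theorem when $N_s$ grows as a power of $s$.
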